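# Entropy Regularization Makes Adversarial Dynamics Tractable (Exactly) Above a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is deployed repeatedly may meet different dynamics in every episode. When an adversary chooses these dynamics, competing with the best fixed policy is computationally hard, and known efficient algorithms pay for the total amount of change. In this paper, we determine when entropy regularization removes this obstacle. For every number of actions and every discount factor $\gamma\ge0.99$, we give an explicit critical temperature $\alpha^*$, of order $(1-\gamma)^{-2}$. At or above $\alpha^*$, projected policy gradient has $O(\log T)$ regret against arbitrary dynamics and rewards, using one trajectory per episode. Below $\alpha^*$, even with full information, every learner that plays stationary policies has $\Omega(\sqrt T)$ regret, and no efficient one has polynomially sublinear regret unless NP = RP. The same temperature separates easy from NP-hard planning over a distribution of environments. At every temperature, efficient logarithmic regret remains possible with full information if the dynamics stay close enough to a reference.

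## 1 Introduction

Online reinforcement learning (RL) is well understood when an adversary chooses the rewards and the dynamics stay fixed (Even-Dar et al., 2009). Less is possible when the adversary also chooses the dynamics. Abbasi-Yadkori et al. (2013) obtained sublinear regret by enumerating policies, raised the question of efficient algorithms, and showed that an episodic version is as hard as agnostically learning parities. However, many RL methods optimize a different objective: maximum entropy (MaxEnt) RL adds an entropy bonus, weighted by a temperature. With fixed dynamics, such regularization reduces the regret from $\sqrt T$ to polylogarithmic (Neu & Gómez, 2017). To our knowledge, it has remained open whether fast rates, or even efficient learning, are possible for this objective when the dynamics are adversarial.

One might expect the problem to become easy once the temperature exceeds the range of the returns. It does not, because the adversary can turn the entropy bonus into a reward. Suppose that some episodes reward one action at a state, so that a good policy is slightly biased there. Rarer episodes can make the same state absorbing. The agent then loses a little entropy at every step, so the state acts as a penalty. The adversary uses this penalty to induce a stronger bias at a second state, and repeats. The biases either converge to a small limit or grow until they can encode Boolean constraints.

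The main contribution of this paper is a proof that this amplification is the *only* obstacle. It is governed by a one-dimensional recursion. When the recursion has a small fixed point, a model-free algorithm has logarithmic regret. When it does not, fast rates and efficient learning both fail. The critical temperature is large, so we also analyze lower temperatures, where we show that the tolerable change in the dynamics is proportional to the temperature.

## 2 Related Work

For the unregularized objective, adversarial dynamics lead to computational hardness (Abbasi-Yadkori et al., 2013; Liu et al., 2022) and, with trajectory feedback, to regret exponential in the horizon (Tian et al., 2021). Existing positive results restrict the adversary. The bounds of Yu & Mannor (2009) and Jin et al. (2023) grow with the deviation from fixed dynamics, and are linear in $T$ if every episode deviates by a constant. Those of Schlisselberg et al. (2026) are exponential in the number of adversarial steps. Regularized online control has been studied with fixed dynamics, for both adversarial costs (Guan et al., 2014; Neu & Gómez, 2017) and stochastic rewards (Zhao et al., 2025).

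Finding one memoryless policy for several environments is NP-hard without regularization (Littman, 1994; Steimle et al., 2021), and our clause gadget is of the standard kind used in such reductions. A sufficiently high temperature is known to give uniqueness or convergence in mean-field games (Cui & Koeppl, 2021) and decentralized control (Forkel et al., 2025). These are sufficient conditions, without matching hardness. Our dichotomy resembles that for the hard-core model (Weitz, 2006; Sly, 2010), although the proofs are unrelated.

We use several known techniques. Eysenbach & Levine (2022) rewrite a change of dynamics as a change of reward by importance weighting, and charge it to an entropy term. We need a form of this argument whose error is of second order in the change of policy (Lemma A.2). We also use the performance difference identity (Kakade & Langford, 2002), per-state mirror descent (Even-Dar et al., 2009; Lan, 2023), posterior-averaged action values (Jaakkola et al., 1994), the gradient estimator of Williams (1992), and the step sizes of Bartlett et al. (2007).

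## 3 Preliminaries

There are $S$ states and $A\ge2$ actions. We fix a temperature $\alpha>0$ and a discount factor $\gamma\in[0.99,1)$, and write
$$H=\frac1{1-\gamma},\qquad \Gamma=\gamma H=H-1\ge99 .$$
An *environment* $M=(p_0,p,r)$ consists of an initial distribution, dynamics, and rewards $r(s,a)\in[0,1]$. Policies $\pi(a\mid s)$ are stationary. Let $K_\pi(s)$ be the KL divergence of $\pi(\cdot\mid s)$ from the uniform distribution, which equals $\log A$ minus the entropy. Up to an additive constant, the normalized MaxEnt objective is
$$J(\pi;M)=(1-\gamma)\,\mathbb E_{\pi,M}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\alpha K_\pi(s_t)\big)\Big].$$
For a finitely supported distribution $\nu$ over environments, let $J(\pi;\nu)=\mathbb E_{M\sim\nu}J(\pi;M)$.

An adversary fixes $M_1,\dots,M_T$ in advance. In episode $k$ the learner chooses a policy $\pi_k$, possibly at random. Its regret is
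$$\mathrm{Reg}_T=\max_\pi\sum_{k=1}^TJ(\pi;M_k)-\mathbb E\sum_{k=1}^TJ(\pi_k;M_k).$$
With *full information*, the learner sees $M_k$ after the episode. With *trajectory feedback*, it sees only the states, actions and rewards of one rollout of $\pi_k$ in $M_k$. The rollout ends after step $L$, where $L$ is independent of everything else and $\Pr(L\ge t)=\gamma^t$.

In statements about running time, $A$ and the rationals $\alpha,\gamma,\Delta$ are fixed (the radius $\Delta$ is defined below). Our algorithms count arithmetic operations, exponentials and logarithms at unit cost. Our hardness results concern randomized Turing machines. A learner is *efficient and no-regret* if it runs in time $\mathrm{poly}(S,T)$ and guarantees $\mathrm{Reg}_T\le\mathrm{poly}(S)\,T^{1-c}$ for some $c>0$.

## 4 MaxEnt RL and Adversarial Dynamics

We first treat dynamics that stay near a reference, because this case shows most directly how entropy pays for a change of dynamics. We then state our main result, which places no restriction on the adversary.

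### 4.1 Small Changes to the Dynamics

For a history $h=(s_0,a_0,\dots,s_t)$, let $\ell_M(h)=p_0(s_0)\prod_{i<t}p(s_{i+1}\mid s_i,a_i)$. We call $M$ *$\Delta$-close* to a known reference $M_0$ if
$$e^{-\Delta}\ell_{M_0}(h)\le\ell_M(h)\le e^{\Delta}\ell_{M_0}(h)\quad\text{for all }h .$$
For example, this holds if every trajectory is absorbed within $d$ steps and each initial or transition probability changes by a factor of at most $e^{\Delta/(d+1)}$. The rewards are unrestricted.

**Theorem 4.1.** *Assume full information and that every $M_k$ is $\Delta$-close to $M_0$. Let $W=H(1+\alpha\log A)$.*

*(a) If $\Delta\le\alpha/(8W\sqrt H)$, a polynomial-time learner has*
$$\mathrm{Reg}_T\le\alpha\log A+\frac{2W^2}{\alpha}\log(T+1).$$

*(b) If $1000\,\alpha/H\le\Delta\le1$, no learner is efficient and no-regret unless NP = RP.*

The proof is in Appendix A.2. The total change in the dynamics can be of order $\Delta T$, yet no such term appears in the regret. For fixed $\gamma$ and $A$, the two parts show that the tolerable radius is $\Theta(\alpha)$ as $\alpha\to0$.

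### 4.2 Arbitrary Changes to the Dynamics

To state the threshold, we need the entropy that a policy loses when it favors $j$ actions by a factor $e^w$:
$$y_j(w)=\frac{je^w}{je^w+A-j},\qquad \kappa_j(w)=w\,y_j(w)-\log\frac{je^w+A-j}{A}.$$
Here $y_j$ is the mass on the favored actions and $\kappa_j$ is the KL divergence from uniform. Let $\kappa=\max_{1\le j<A}\kappa_j$, and define the *critical temperature*
$$\alpha^*=\frac{H}{\max_{0\le w\le1}\big(w-\Gamma\kappa(w)\big)}.\tag{1}$$

**Theorem 4.2.** *Let the environments $M_1,\dots,M_T$ be arbitrary.*

*(a) If $\alpha\ge\alpha^*$, a learner with trajectory feedback and polynomial expected running time has*
$$\mathrm{Reg}_T\le C\,SAH\,(1+\log T),$$
*where $C$ is universal. The order $\log T$ is optimal, even with full information.*

*(b) If $\alpha<\alpha^*$, there are $S_0$ and $c>0$, depending only on $\alpha,\gamma,A$, such that every learner has $\mathrm{Reg}_T\ge c\sqrt T$ on some sequence of environments with $S_0$ states. Moreover, no learner is efficient and no-regret unless NP = RP. Both claims hold with full information.*

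The proofs are in Appendices A.3 and A.4. Both concern the recursion
$$w_0=0,\qquad w_{i+1}=H/\alpha+\Gamma\kappa(w_i).\tag{2}$$
The first term is the bias that rewards can induce. The second is the additional bias induced by the threat of absorption in a state of bias $w_i$. If (2) has a small fixed point $w$, we show that some best policy in hindsight has bias at most $w$ everywhere, and that every $J(\cdot;M)$ is concave on such policies. Otherwise, we build environments that carry out the recursion.

The same arguments settle the planning problem that arises in domain randomization.

**Corollary 4.2.1.** *Let $\nu$ be given explicitly. If $\alpha\ge\alpha^*$, an $\varepsilon$-optimal policy for $J(\cdot;\nu)$ can be computed in time polynomial in the input size and $1/\varepsilon$. If $\alpha<\alpha^*$, approximating $\max_\pi J(\pi;\nu)$ within some additive constant is NP-hard.*

Our last result gives the size of the threshold.

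**Lemma 4.3.** *Let $v=\lfloor A/2\rfloor\lceil A/2\rceil/A^2$. Then $\alpha^*=2vH^2\,(1+O(1/H))$, uniformly in $A$. In particular, $\alpha^*\sim H^2/2$ for even $A$.*

Discounted returns lie in $[0,H]$. Hardness therefore persists at temperatures that exceed the whole range of returns by a factor of order $H$.

### 4.3 Worked Examples

Take two actions and $\gamma=0.99$. Then $\kappa(w)\approx w^2/8$ for small $w$, and $\alpha^*\approx4949$.

**Above the threshold.** For $\alpha=5000$, recursion (2) is approximately $w\mapsto0.02+12.375w^2$, which converges to $w\approx0.036$. Whatever the environments are, some optimal policy gives each action probability at most $0.51$.

**Below the threshold.** For $\alpha=4900$, the small fixed point has disappeared, and the recursion converges to $w\approx99\log2\approx68.6$. Some mixture of environments now makes the optimal policy almost deterministic at a state. In any single environment, there is still an optimal policy with bias at most $H/\alpha\approx0.02$.

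### 4.4 Limitations of Analysis

Our regret is measured in the MaxEnt objective, and the upper bounds do not give sublinear unregularized regret. The critical temperature is far above those used in practice, so Theorem 4.1 is the relevant positive result at ordinary temperatures. For $\alpha\le1/\log A$, its two parts differ by a factor of order $\sqrt H$. The lower bounds apply to learners that choose stationary policies, and do not cover history-dependent ones. The constants in Theorem 4.2(b) come from a compactness argument and may be very small. Finally, we do not determine the threshold for $\gamma<0.99$.

## 5 Discussion

We showed that a single temperature decides both the statistical and the computational difficulty of MaxEnt RL under adversarial dynamics. Entropy has two opposing effects. It pays for the shift in the state distribution caused by a change of policy, and it supplies penalties that the adversary can amplify. Equation (1) marks the point at which the second effect takes over. A natural next question is whether a regularizer that the adversary cannot amplify would give tractability at much lower temperatures.

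## A Proofs

### A.1 Useful Lemmas

Let $\mu^\pi_M(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$. Let $V^\pi_M(s)$ be the expected discounted sum of $r-\alpha K_\pi$ from $s$, without normalization. Define
$$Q^\pi_M(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)V^\pi_M(s'),\qquad G^\pi_M=Q^\pi_M-\alpha\log(A\pi).$$
We write $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ for the Euclidean inner product and norm over actions at $s$. The *span* of a vector is its maximum minus its minimum. Given $\pi'$ and $\pi$, we write $\mathrm{KL}_s=\mathrm{KL}(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s))$, and $\mathrm{TV}_s$ for the total variation distance. The first lemma is standard.

**Lemma A.1.** *If $\pi$ has full support, then for every $\pi'$,*
$$J(\pi';M)-J(\pi;M)=\sum_s\mu^{\pi'}_M(s)\big[\langle\pi'-\pi,G^\pi_M\rangle_s-\alpha\,\mathrm{KL}_s\big].$$

*Proof.* Telescoping $V^\pi_M$ along a trajectory of $\pi'$ gives the identity with $\langle\pi',Q^\pi_M\rangle_s-\alpha K_{\pi'}(s)-V^\pi_M(s)$ in the bracket. Substitute $V^\pi_M(s)=\langle\pi,Q^\pi_M\rangle_s-\alpha K_\pi(s)$ and $K_{\pi'}(s)-K_\pi(s)=\mathrm{KL}_s+\langle\pi'-\pi,\log(A\pi)\rangle_s$. ∎

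For the next lemma, draw $M\sim\nu$ and an independent time $t$ with probability $(1-\gamma)\gamma^t$, and record the history $h$ up to $s_t$. Let $P$ and $P'$ be the laws of $h$ under $\pi$ and $\pi'$, with expectations $\mathbb E$ and $\mathbb E'$. Let $\mu'$ be the law of the last state under $P'$. Conditioning on $s$ means conditioning on the last state.

**Lemma A.2.** *Let $\pi$ have full support. Suppose that, for each $s$, the values of $g(h)$ on possible histories ending in $s$ lie in an interval of length $2c\,\mathrm{TV}_s$. Then*
$$\sum_s\mu'(s)\big(\mathbb E'[g\mid s]-\mathbb E[g\mid s]\big)\le c\sqrt\Gamma\sum_s\mu'(s)\,\mathrm{KL}_s .$$

*Proof.* Let $D_s=\mathrm{KL}(P'(\cdot\mid s)\,\|\,P(\cdot\mid s))$. Two applications of Pinsker's inequality bound the difference at $s$ by $c\sqrt{\mathrm{KL}_sD_s}$. The dynamics cancel in $P'(h)/P(h)$, so the chain rule gives
$$\sum_s\mu'(s)D_s\le\mathrm{KL}(P'\|P)=\mathbb E'\sum_{i<t}\log\frac{\pi'(a_i\mid s_i)}{\pi(a_i\mid s_i)}=\Gamma\sum_s\mu'(s)\,\mathrm{KL}_s .$$
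The last equality uses $\Pr(t>i)=\gamma^{i+1}$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A.3.** *The function $\kappa$ has the following properties.*

1. *A distribution whose probabilities differ by factors of at most $e^w$ has KL divergence at most $\kappa(w)$ from uniform.*
2. *If $\alpha\ge\alpha^*$, there is $w\in(0,4.75/\Gamma]$ with $w=H/\alpha+\Gamma\kappa(w)$. Moreover, $\alpha w\le2.5H$, $\alpha\kappa(w)\le2$ and $\alpha\ge H^2/5$.*
3. *If $\alpha<\alpha^*$, then $\kappa(w_m)\ge0.47$ for some iterate $w_m$ of (2).*

*Proof.* (1) Such a distribution is the normalization of a point of the cube $[1,e^w]^A$. It is therefore a convex combination of normalized vertices, and the KL divergence is convex.

For the other parts, let $v_j=y_j(1-y_j)$. Differentiation gives
$$\kappa_j'(x)=x\,v_j(x),\qquad|(\log v_j)'|\le1.\tag{3}$$
Hence $\kappa$ is nondecreasing, $\kappa(x)\le x^2/8$, and $xv_j(x)$ is nondecreasing on $[0,1]$. For $j=\lfloor A/2\rfloor$ and $0\le x\le\log2$ we have $y_j(x)\in[1/3,2/3]$. Thus $\kappa(x)\ge x^2/9$ on that interval.

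(2) Let $\bar w=4.75/\Gamma\le0.048$, and let $j$ attain $\kappa(\bar w)$. By (3),
$$\bar w^2/9\le\kappa_j(\bar w)\le e^{\bar w}v_j(\bar w)\,\bar w^2/2 .$$
So $\Gamma\bar wv_j(\bar w)\ge4.75\cdot\frac29e^{-0.048}>1$. For $x\in[\bar w,1]$ it follows that
$$\Gamma(\kappa(x)-\kappa(\bar w))\ge\Gamma(\kappa_j(x)-\kappa_j(\bar w))\ge x-\bar w .$$
The maximum in (1) is therefore attained in $[0,\bar w]$, and the intermediate value theorem gives $w$. Next, $H/\alpha\ge w(1-\Gamma w/8)\ge0.4w$, so $\alpha w\le2.5H$. This gives $\alpha\kappa(w)=(\alpha w-H)/\Gamma\le2$. Finally, $\alpha\ge H/w\ge H^2/5$.

(3) While $w_i\le1$, we have $w_{i+1}-w_i\ge H/\alpha-H/\alpha^*>0$. So some iterate exceeds 1, and the next is at least $99(\log2)^2/9>5$. For $j=\lfloor A/2\rfloor$ we have $y_j(5)\ge1/(1+2e^{-5})>0.986$. Pinsker's inequality gives $\kappa(5)\ge2(0.486)^2>0.47$. ∎

**Lemma A.4.** *Fix $\varepsilon>0$. An efficient no-regret learner yields a randomized polynomial-time algorithm that, given $\nu$, finds an $\varepsilon$-optimal policy for $J(\cdot;\nu)$ with probability at least $1/2$.*

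*Proof.* Draw the $M_k$ independently from $\nu$, with $T=\mathrm{poly}(S)$ so large that the regret is at most $\varepsilon T/2$. Since $\pi_k$ is independent of $M_k$, a uniformly chosen $\pi_k$ has expected suboptimality at most $\varepsilon/2$. Apply Markov's inequality. ∎

The value of the returned policy can be computed to any fixed accuracy, and it never exceeds the optimum. So if deciding $\max_\pi J(\pi;\nu)$ up to a constant gap is NP-hard, an efficient no-regret learner implies NP = RP.

We use two results of Håstad (2001). First, it is NP-hard to distinguish satisfiable CNF formulas with three distinct variables per clause from those in which every assignment violates at least $1/9$ of the clauses. Second, the gap version of Max-Cut is NP-hard for every ratio greater than $16/17$.

In all lower bounds, we call the first $\lfloor A/2\rfloor$ actions *true* and the others *false*. The uniform distribution on either class has $K\le\log3<1.1$.

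### A.2 Proof of Theorem 4.1

The learner plays $\pi_k(\cdot\mid s)\propto\exp f_k(s,\cdot)$, where $f_1=0$ and
$$f_{k+1}(s,\cdot)=f_k(s,\cdot)+\eta_k\,\omega_k(s)\big(Q^{\pi_k}_{M_k}(s,\cdot)-\alpha f_k(s,\cdot)\big),$$
$$\eta_k=\frac2{\alpha(k+2)},\qquad\omega_k(s)=\frac{\mu^{\pi_k}_{M_k}(s)}{\mu^{\pi_k}_{M_0}(s)} .$$
We set $\omega_k=1$ at unreachable states.

The assumption in (a) implies $e^\Delta\le1.01$, so $\omega_k\le1.01$ and $\alpha\eta_k\omega_k\le1$. Every $Q(s,\cdot)$ has span at most $W$. By induction, so does $\alpha f_k(s,\cdot)$. Thus $G_k=G^{\pi_k}_{M_k}$ has span at most $2W$ at every state.

**Step 1: Moving the change of dynamics into the reward.** Fix a comparator $\pi'$. Let $\mu'=\mu^{\pi'}_{M_0}$, let $z_k(s)=\langle\pi'-\pi_k,G_k\rangle_s$, and let $\mathrm{KL}_{k,s}$ be the divergence of $\pi'$ from $\pi_k$ at $s$. Put $\rho=\ell_{M_k}/\ell_{M_0}$. With expectations taken in $M_0$ under $\pi'$ and $\pi_k$,
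$$\mu^{\pi'}_{M_k}(s)=\mu'(s)\,\mathbb E'[\rho\mid s],\qquad\omega_k(s)=\mathbb E[\rho\mid s].$$
Since $|z_k(s)|\le2W\,\mathrm{TV}_s$, Lemma A.2 applies to $g=\rho z_k$ with $c=2W\sinh\Delta$. Together with Lemma A.1, it gives
$$J(\pi';M_k)-J(\pi_k;M_k)\le\sum_s\mu'(s)\Big[\omega_k(s)z_k(s)-\big(\alpha e^{-\Delta}-2W\sqrt\Gamma\sinh\Delta\big)\mathrm{KL}_{k,s}\Big].$$
The coefficient in parentheses is at least $0.99\alpha-0.26\alpha\ge\alpha/2$. The weights $\mu'(s)$ do not depend on $k$.

**Step 2: Regret at one state.** We have $\pi_{k+1}\propto\pi_k\exp(\eta_k\omega_kG_k)$. Hoeffding's lemma gives
$$\eta_k\omega_k(s)z_k(s)\le\mathrm{KL}_{k,s}-\mathrm{KL}_{k+1,s}+\eta_k^2W^2 .$$
The bracket in Step 1 is therefore at most
$$\frac{\alpha(k+1)}2\mathrm{KL}_{k,s}-\frac{\alpha(k+2)}2\mathrm{KL}_{k+1,s}+\frac{2W^2}{\alpha(k+2)} .$$
Summing over $k$ and using $\mathrm{KL}_{1,s}\le\log A$ proves (a).

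**Step 3: Hardness.** Fix a rational $\delta\in[0.5\Delta,0.6\Delta]$. Given a graph, create a state for each edge, a state for each vertex, and two absorbing states $z_+$ and $z_-$. Give true actions the sign $+1$ and false actions the sign $-1$. For $\xi\in\{+1,-1\}$, define an environment as follows.

- The initial state is a uniformly random edge.
- At the edge $(u,u')$, an action of sign $b$ leads to $u$ with probability $(1+\xi\delta b)/2$, and to $u'$ otherwise.
- At a vertex, an action of sign $b$ leads to $z_b$.
- The reward is 1 at $z_\xi$ and 0 elsewhere.

Both environments are $\Delta$-close to the reference with $\delta=0$. Let $\nu$ be their uniform mixture, and let $\bar b_s$ be the mean sign that a policy plays at $s$. The probability of reaching the rewarding state is
$$\tfrac12+\tfrac\delta4\,\mathbb E_{e=(u,u')}\big[\bar b_e(\bar b_u-\bar b_{u'})\big].$$
By multilinearity, its maximum is $\frac12+\frac\delta2\mathrm{OPT}$, where $\mathrm{OPT}\ge\frac12$ is the largest fraction of edges in a cut. This maximum can be attained with an entropy cost of at most $2.2\alpha/H$. Hence
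$$0\le\tfrac{\gamma^2}2(1+\delta\,\mathrm{OPT})-\max_\pi J(\pi;\nu)\le2.2\,\alpha/H .$$
Since $\delta\ge500\alpha/H$, the optimal value locates $\mathrm{OPT}$ in an interval of length $1/100$. A sufficiently accurate constant additive approximation locates it in an interval of length $1/50$, and so within a ratio $0.96>16/17$. Lemma A.4 now proves (b). ∎

### A.3 Proof of Theorem 4.2(a)

Take $w$ from Lemma A.3(2), so that $w\le0.048$ and $2w\sqrt\Gamma\le0.955$. Define the polytope
$$\Pi=\{\pi:\ \pi(a\mid s)\le e^w\pi(a'\mid s)\ \text{ for all }s,a,a'\}.$$
Every $\pi\in\Pi$ satisfies $e^{-w}\le A\pi\le e^w$ and $K_\pi\le\kappa(w)$. Thus $Q^\pi_M\in[-\Gamma\alpha\kappa(w),H]$ in every environment. The fixed-point equation gives
$$\operatorname{span}Q^\pi_M(s,\cdot)\le\alpha w,\qquad\operatorname{span}G^\pi_M(s,\cdot)\le2\alpha w.\tag{4}$$

**Step 1: For every $\nu$, the set $\Pi$ contains a global maximizer of $J(\cdot;\nu)$.** For $\pi\in\Pi$, define
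$$\bar Q^\pi(s,\cdot)=\frac{\sum_M\nu(M)\mu^\pi_M(s)Q^\pi_M(s,\cdot)}{\sum_M\nu(M)\mu^\pi_M(s)},$$
with $\bar Q^\pi=0$ at unreachable states. All policies in $\Pi$ have full support, so they reach the same states. The map $\pi\mapsto\operatorname{softmax}(\bar Q^\pi/\alpha)$ is therefore continuous, and by (4) it sends $\Pi$ into $\Pi$. Brouwer's theorem gives a fixed point $\pi$.

Let $\pi'$ be any policy, possibly outside $\Pi$. The posterior $\nu(M\mid h)\propto\nu(M)\ell_M(h)$ does not depend on the policy. For a history ending in $s$, put
$$g(h)=\sum_M\nu(M\mid h)\,\langle\pi'-\pi,Q^\pi_M\rangle_s .$$
By (4), $|g(h)|\le\alpha w\,\mathrm{TV}_s$. By the fixed-point property,
$$\mathbb E[g\mid s]=\langle\pi'-\pi,\bar Q^\pi\rangle_s=\alpha\langle\pi'-\pi,\log(A\pi)\rangle_s .$$
Average Lemma A.1 over $\nu$, and then apply Lemma A.2 with $c=\alpha w$:
$$\begin{aligned}J(\pi';\nu)-J(\pi;\nu)&=\sum_s\mu'(s)\big(\mathbb E'[g\mid s]-\mathbb E[g\mid s]-\alpha\,\mathrm{KL}_s\big)\\&\le-\alpha(1-w\sqrt\Gamma)\sum_s\mu'(s)\,\mathrm{KL}_s\le0 .\end{aligned}$$

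**Step 2: Every environment is concave on $\Pi$.** Let $\sigma=\alpha A/100$. We claim that, for all $M$ and all $\pi,\pi'\in\Pi$,
$$J(\pi';M)-J(\pi;M)\le\sum_s\mu^\pi_M(s)\Big[\langle\pi'-\pi,G^\pi_M\rangle_s-\sigma\|\pi'-\pi\|_s^2\Big].\tag{5}$$

Let $d=\pi'-\pi$ and $\pi_\theta=\pi+\theta d$. In this step, $J$, $\mu$ and $G$ are evaluated at $\pi_\theta$, and dots denote derivatives in $\theta$. Sums run over reachable states. Let $\chi_s=\sum_ad(a\mid s)^2/\pi_\theta(a\mid s)$. Expanding Lemma A.1 to second order around $\pi_\theta$ gives
$$\dot J=\sum_s\mu(s)\langle d,G\rangle_s,\qquad\ddot J=2\sum_s\dot\mu(s)\langle d,G\rangle_s-\alpha\sum_s\mu(s)\chi_s .$$
The vector $d(\cdot\mid s)$ sums to zero, and a standard deviation is at most half the span. So (4) and Cauchy–Schwarz give $|\langle d,G\rangle_s|\le\alpha w\sqrt{\chi_s}$.

To bound $\dot\mu$, let $t$ be the geometric time of Lemma A.2, and let $Z=\sum_{i<t}d(a_i\mid s_i)/\pi_\theta(a_i\mid s_i)$. Then $\dot\mu(s)=\mathbb E[Z\,\mathbf 1\{s_t=s\}]$. The summands of $Z$ are martingale differences, so
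$$\sum_s\frac{\dot\mu(s)^2}{\mu(s)}\le\mathbb EZ^2=\Gamma\sum_s\mu(s)\chi_s.\tag{6}$$
Another application of Cauchy–Schwarz yields
$$\ddot J\le-\alpha(1-2w\sqrt\Gamma)\sum_s\mu(s)\chi_s\le-\frac{\alpha Ae^{-w}}{25}F(\theta),\qquad F(\theta)=\sum_s\mu(s)\|d\|_s^2 .$$

It remains to compare $F(\theta)$ with $F(0)$. We have $\chi_s\le Ae^w\|d\|_s^2$ and $A\|d\|_s^2\le4\sinh^2w$. By (6),
$$|\dot F|\le\Big(\Gamma\sum_s\mu(s)\chi_s\Big)^{1/2}\Big(\sum_s\mu(s)\|d\|_s^4\Big)^{1/2}\le2\sqrt\Gamma\,e^{w/2}\sinh(w)\,F\le F .$$
Hence $F(\theta)\ge e^{-\theta}F(0)$. Taylor's formula now proves (5), because $\int_0^1(1-\theta)e^{-\theta}d\theta=1/e$ and $e^{-w}/(25e)\ge1/100$.

**Step 3: The algorithm.** Let $\pi_1$ be uniform. From the rollout in episode $k$, compute
$$\hat Q_t=r_t+\sum_{t<i\le L}\big(r_i-\alpha K_{\pi_k}(s_i)\big),\qquad\hat\mu_k(s)=\frac1H\sum_{t\le L}\mathbf 1\{s_t=s\},$$
$$\hat g_k(s,a)=\frac1H\sum_{t\le L}\mathbf 1\{s_t=s\}\Big(\frac{\mathbf 1\{a_t=a\}}{\pi_k(a\mid s)}\hat Q_t-\alpha\log\big(A\pi_k(a\mid s)\big)\Big).$$
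Given the past, $\hat\mu_k(s)$ has mean $\mu^{\pi_k}_{M_k}(s)$, and $\hat g_k(s,a)$ has mean $\mu^{\pi_k}_{M_k}(s)G^{\pi_k}_{M_k}(s,a)$.

Let $N_k(s)=\sum_{j\le k}\hat\mu_j(s)$. At each visited state, let $\pi_{k+1}(\cdot\mid s)$ be the Euclidean projection of
$$\pi_k(\cdot\mid s)+\frac{\hat g_k(s,\cdot)}{2\sigma N_k(s)}$$
onto the distributions allowed by $\Pi$. This is a convex quadratic program in $A$ variables. Leave the other states unchanged.

**Step 4: Regret.** By Step 1, applied to the empirical distribution of $M_1,\dots,M_T$, some best policy in hindsight $\pi^*$ lies in $\Pi$. Fix $s$ and let $e_k=\|\pi^*-\pi_k\|_s^2$. Projections are nonexpansive, so
$$\langle\pi^*-\pi_k,\hat g_k\rangle_s-\sigma\hat\mu_k(s)e_k\le\sigma N_{k-1}(s)e_k-\sigma N_k(s)e_{k+1}+\frac{\|\hat g_k\|_s^2}{4\sigma N_k(s)} .$$
The last term is read as zero if $s$ is not visited. Summing over $k$ and $s$, and using (5), we get
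$$\mathrm{Reg}_T\le\sum_s\mathbb E\sum_k\frac{\|\hat g_k\|_s^2}{4\sigma N_k(s)} .$$

Suppose that episode $k$ visits $s$, and let $R$ be the number of steps from the first visit onward, inclusive. Conditionally on the past and on this visit, $R$ is geometric with mean $H$. By Lemma A.3(2), $|\hat Q_t|\le2R$ at every visit to $s$, and $|\alpha\log(A\pi_k)|\le2.5H$. Hence
$$\|\hat g_k\|_s\le3A\,\frac RH\,(R+H),$$
whose conditional second moment is at most $C_1A^2H^2$ for a universal $C_1$. If this is the $j$-th episode to visit $s$, then $N_k(s)\ge j/H$, and $j$ is determined by the past. Therefore
$$\mathrm{Reg}_T\le S\,\frac{C_1A^2H^3}{4\sigma}\sum_{j\le T}\frac1j\le125\,C_1\,SAH\,(1+\log T),$$
where we used $\alpha\ge H^2/5$.

**Step 5: The logarithm is necessary.** This is the usual Bayesian argument. Take one state and draw $\theta$ uniformly from $[0,1]$. In each episode, give reward 1 to the true actions with probability $\theta$, and otherwise to the false actions. With $j=\lfloor A/2\rfloor$, the best expected value is
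$$\Phi(\theta)=\alpha\log\frac{je^{\theta/\alpha}+(A-j)e^{(1-\theta)/\alpha}}A,$$
and $\Phi''\ge c_0>0$ on $[0,1]$. In episode $k$ the learner earns at most $\mathbb E\,\Phi(\hat\theta_k)$, where $\hat\theta_k$ is the posterior mean. The expected regret is thus at least
$$\frac{c_0}2\sum_{k\le T}\mathbb E(\theta-\hat\theta_k)^2=\frac{c_0}2\sum_{k\le T}\frac1{6(k+1)} .\qquad∎$$

### A.4 Proof of Theorem 4.2(b)

All environments below contain an absorbing state $\top$ with reward 1 and an absorbing state $\bot$ with reward 0. Any other state whose behavior is not specified is absorbing with reward 0. Playing uniformly at $\top$ and $\bot$ never lowers any value. When maximizing, we therefore consider only policies that do so.

**Step 1: Amplifying the entropy bonus.** Take $m$ from Lemma A.3(3). Introduce states $x_1,\dots,x_m$, and let $x_0=\bot$. Let $B_i$ be a set of actions whose size attains the maximum in $\kappa(w_i)$.

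The environment $E_i$ starts at $x_i$. There, actions in $B_i$ pay 1 and lead to $\top$. The other actions pay 0 and lead to $x_{i-1}$, which is absorbing in $E_i$. Direct calculation gives
$$\frac H\alpha J(\pi;E_i)=\pi(B_i\mid x_i)\Big(\frac H\alpha+\Gamma K_\pi(x_{i-1})\Big)-K_\pi(x_i)-\Gamma K_\pi(x_{i-1}).\tag{7}$$

Let $\nu_\delta$ give $E_i$ a weight proportional to $\delta^i$. Take any convergent sequence of maximizers of $J(\cdot;\nu_\delta)$ with $\delta\to0$, and call its limit $\pi$. The state $x_i$ is reached only in $E_i$ and $E_{i+1}$. With the other states held fixed, each maximizer therefore optimizes $J(\cdot;E_i)+\delta J(\cdot;E_{i+1})$ at $x_i$, where the second term is absent for $i=m$. By continuity, $\pi(\cdot\mid x_i)$ maximizes (7).

Suppose that $K_\pi(x_{i-1})=\kappa(w_{i-1})$, which holds for $i=1$. Then the parenthesis in (7) equals $w_i$. The unique maximizer is $\pi(a\mid x_i)\propto\exp(w_i\mathbf 1\{a\in B_i\})$, so $K_\pi(x_i)=\kappa(w_i)$. By induction, $K_\pi(x_m)\ge0.47$.

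By compactness, we can fix a rational $\delta>0$ such that every maximizer of $U=J(\cdot;\nu_\delta)$ has $K_\pi(x_m)>0.45$. Let $U^*=\max U$. By compactness again, there is $\varepsilon_0>0$ such that $K_\pi(x_m)\le0.45$ implies $U(\pi)\le U^*-\varepsilon_0$. Fix a rational $\lambda\in(0,1)$ with
$$\lambda(1+\alpha\log A)<(1-\lambda)\varepsilon_0 .$$
All values lie in $[-\alpha\log A,1]$. So for *every* mixture $\nu'$, on any larger state space,
$$\text{every maximizer for }\ \nu=(1-\lambda)\nu_\delta+\lambda\nu'\ \text{ has }K_\pi(x_m)>0.45.\tag{8}$$
The constants $m,\delta,\lambda,U^*$ depend only on $\alpha,\gamma,A$.

**Step 2: Computational hardness.** Given a formula, add one state per variable. The environment of a clause starts at the state of its first variable. An action that satisfies the current literal leads to $\bot$. Any other action leads to the next variable of the clause, or to $x_m$ after the last one. All rewards along the way are zero. Let $\nu'$ be uniform over the clause environments.

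Suppose that the formula is satisfiable. Use a maximizer of $U$ at $x_1,\dots,x_m$. At each variable, play uniformly over the class given by a satisfying assignment. No clause environment reaches $x_m$, and each visits at most three variables. Hence
$$\max_\pi J(\pi;\nu)\ge(1-\lambda)U^*-3.3\,\lambda\alpha/H .$$

Suppose instead that every assignment violates at least $1/9$ of the clauses. A policy defines a product distribution over assignments. A clause environment reaches $x_m$ with exactly the probability that this distribution violates the clause. For a maximizer, (8) shows that reaching $x_m$ costs at least $0.45\gamma^3\alpha\ge43\alpha/H$. Hence
$$\max_\pi J(\pi;\nu)\le(1-\lambda)U^*-4.7\,\lambda\alpha/H .$$
The two bounds do not depend on the formula, so distinguishing them is NP-hard. Lemma A.4 gives the claim about efficient learners.

**Step 3: The regret is at least $c\sqrt T$.** Now use only two variables, $u$ and $u'$. Let $\nu'$ be uniform over eight environments.

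- Four are the environments of the ordered clauses $u\vee u'$, $u'\vee u$, $\neg u\vee\neg u'$ and $\neg u'\vee\neg u$.
- Four are *probes*, one for each variable and class of actions. A probe starts at its variable, pays 1 for an action in its class, and moves to $\bot$.

The probe rewards contribute a total of $2/H$ to the sum of the eight values, whatever the policy.

Let $\pi^*$ maximize $J(\cdot;\nu)$, and let $q$ and $q'$ be its probabilities of a true action at $u$ and $u'$. We claim that $q\ne q'$. Otherwise, the four probabilities of violating a clause sum to $2q^2+2(1-q)^2\ge1$. By (8), the eight values then sum to at most $(2-43\alpha)/H$. Now change $\pi^*$ to play uniformly over true actions at $u$ and over false actions at $u'$. This leaves $U$ unchanged and violates no clause. The eight environments make at most 12 visits to variables in total, so their values sum to at least $(2-13.2\alpha)/H$. This contradicts optimality.

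Let $\pi^{**}$ be $\pi^*$ with $u$ and $u'$ exchanged. By symmetry, it also maximizes $J(\cdot;\nu)$. Draw the $M_k$ independently from $\nu$, and let
$$X_k=J(\pi^*;M_k)-J(\pi^{**};M_k).$$
These variables are i.i.d., bounded and centered. They are not constant, because their values on the two probes of $u$ differ by $2(q-q')/H$. For $Y=\sum_kX_k$, Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge2c\sqrt T$$
for some $c>0$. The better of $\pi^*$ and $\pi^{**}$ in hindsight earns $TJ(\pi^*;\nu)+\frac12\mathbb E|Y|$ in expectation. The learner earns at most $TJ(\pi^*;\nu)$, since $\pi_k$ is independent of $M_k$. Some sequence therefore has $\mathrm{Reg}_T\ge c\sqrt T$, with $S_0=m+4$ states. ∎

### A.5 Proofs of Corollary 4.2.1 and Lemma 4.3

For $\alpha\ge\alpha^*$, Steps 1 and 2 of Appendix A.3 show that $J(\cdot;\nu)$ is concave on $\Pi$ and attains its global maximum there. Its gradient is bounded by (4) and is computed by solving linear systems. Projected gradient ascent therefore finds an $\varepsilon$-optimal policy in polynomial time. For $\alpha<\alpha^*$, the claim is Step 2 of Appendix A.4. ∎

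For Lemma 4.3, equation (3) and $\max_jv_j(0)=v$ give
$$e^{-w}\,\frac{vw^2}2\le\kappa(w)\le e^{w}\,\frac{vw^2}2 .$$
The proof of Lemma A.3 shows that the maximum in (1) is attained at some $w\le4.75/\Gamma$. On this interval, $\kappa(w)=(1+O(1/H))\,vw^2/2$. Since $v\ge2/9$, the interval contains $1/(v\Gamma)$. The maximum is therefore $(1+O(1/H))/(2v\Gamma)$, and substituting in (1) proves the lemma. ∎
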